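\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\fin}{\hfill$\diamond$}

\title{\LARGE\bf Minimum Number of Probes for Fractional-Order Networks\\ with an Unknown Past}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Probe placement for discrete-time fractional-order networks usually presumes that the network was at rest before the recording began. We remove this assumption. The model is known, has positive non-integer orders, and is unforced during the recording, but its infinite past is an arbitrary bounded sequence. We give a necessary and sufficient rank test for an infinite noiseless record to determine the initial state, and show that the record then determines the entire past. If the orders have a common denominator $q$, a network with $n$ nodes needs at least $n/(q-1)$ probes. For nonresonant orders and generic weights, the classical graph conditions are necessary and sufficient.

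We then determine how much of the past survives noise of size $\delta\to0$, for records much longer than $\log(1/\delta)$. For an observable network with one probe, or with equal orders, recovery has a sharp threshold at lag $\frac{\tan(\pi/2\nu)}{\pi\nu}\log(1/\delta)$, to leading order. Here $\nu=n+1$ in the first case, and $\nu-1$ is the Kalman observability index in the second. In every network, reaching lag $\tau\log(1/\delta)$ takes at least $\pi n\sqrt{\tau/8}$ probes. For generic nonresonant networks with a Hamiltonian path, this is tight within a factor $4/\pi$ as $\tau\to0$ and $n\sqrt\tau\to\infty$.
\end{abstract}

\section{INTRODUCTION}

Fractional-order models are used for brain activity because their evolution depends on the whole past. Pequito, Bogdan and Pappas~\cite{PBP} asked how few probes make such a model observable. Their formulation starts the memory at the first recorded sample, so the only unknown is one vector $x_0$. The same convention underlies the rank test of~\cite{Guermah} and later work on sensor selection~\cite{Gupta}; see the survey~\cite{Reed}. A brain, however, is active before any probe is attached. Its earlier activity enters every later sample and contributes infinitely many further unknowns.

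This initialization issue has been studied in discrete time for finite memory~\cite{Mozyrska}. In continuous time, it motivates the distinction between the pseudo-state and the true state~\cite{Sabatier}. The closest results that we know concern fractional diffusion equations whose source acts during a bounded time interval and which are measured afterwards. Janno and Kian~\cite{JK} recover a source with separated variables when the order is irrational. Janno~\cite{Janno} recovers a general source, also for two coupled equations, again for one irrational order. He does so by continuing a Laplace transform through infinitely many branches, and we use this idea in the sufficiency part of Theorem~\ref{th:test}. These works prove uniqueness. Placing probes also requires necessary conditions, unequal and rational orders, general graphs, and an account of noise.

\textbf{Main Contribution:} For known networks with positive non-integer orders and a bounded unknown past, we prove the following.
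\begin{enumerate}
\item Observability is equivalent to two rank conditions (Theorem~\ref{th:test}). For a common rational order with reduced denominator $q$, they become Kalman's test with exactly $q-1$ blocks.
\item For nonresonant orders, which include almost all orders, generic observability has an exact graph characterization. A minimum placement can then be found in polynomial time (Theorem~\ref{th:graph}).
\item Under noise $\delta\to0$, and for records much longer than $\log(1/\delta)$, the recoverable past of an observable network has length proportional to $\log(1/\delta)$. We find the exact constant for one probe and for equal orders, and bound it in all cases (Theorem~\ref{th:depth}). This yields a square-root law for the number of probes (Corollary~\ref{co:sqrt}).
\end{enumerate}

Section~\ref{s:prob} states the two placement problems, and Section~\ref{s:pre} collects the tools. Section~\ref{s:main} contains the main results and their proofs. An example follows in Section~\ref{s:ex}, and Section~\ref{s:con} lists what remains open.

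\section{Problem Statement}\label{s:prob}

Fix positive non-integer orders $\alpha_1,\ldots,\alpha_n$ and matrices $A\in\mathbb R^{n\times n}$ and $C\in\mathbb R^{p\times n}$, with $1\le p\le n$. Write
\[
D(z)=\diag\big((1-z)^{\alpha_v}\big)=\sum_{j\ge0}D_jz^j .
\]
The coefficients $D_j$ are absolutely summable. A \emph{trajectory} is a sequence $(x_k)_{k\in\mathbb Z}$ in $\mathbb R^n$ whose \emph{history} $(x_k)_{k\le0}$ is bounded and which satisfies
\begin{equation}\label{eq:sys}
\sum_{j\ge0}D_jx_{k+1-j}=Ax_k\qquad(k\ge0).
\end{equation}
Each bounded history generates one trajectory. The output $y_k=Cx_k$ is recorded only for $k\ge0$. No stability is assumed. A network started from rest is the special case $x_k=0$ for $k<0$.

We call the system \emph{history observable} if $(y_k)_{k\ge0}$ determines $x_0$ among all trajectories.

An exact answer needs an infinite record unless $\rank C=n$. Indeed, $(1-z)^{\alpha_v}$ is not rational, so its coefficients satisfy no eventual linear recurrence with constant coefficients. The values $(x_k)_{k<0}$ can therefore contribute arbitrary terms to any finite set of equations in~\eqref{eq:sys}. Hence every finite string $x_0,\ldots,x_K$ is part of a trajectory.

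A digraph on $\{1,\ldots,n\}$ prescribes a pattern: $A_{wv}$ is free if $v\to w$ is an edge, and zero otherwise. \emph{Dedicated probes} at a set $\mathcal J$ correspond to the matrix $C$ formed by the rows of $I_n$ indexed by $\mathcal J$.

\noindent$\mathcal P_1$\quad Given the digraph and the orders, find a smallest $\mathcal J$ for which the system is history observable for almost every $A$ in the pattern.

Next let $\delta\in(0,1)$ be a noise level and put $L=\log(1/\delta)$. Fix any record length $K=K(\delta)\le\infty$ with $K/L\to\infty$ as $\delta\to0$. Taking the supremum over trajectories, define
\[
\mathcal E(\tau,\delta)=\sup\Big\{\max_{0\le k\le\tau L}|x_{-k}|:\ \sup_{k\le0}|x_k|\le1,\ \ |y_k|\le\delta\ \text{ for }0\le k<K\Big\}.
\]
The best worst-case error in estimating these states lies between $\mathcal E$ and $2\mathcal E$. For the lower bound, both $x$ and $-x$ fit the zero record. For the upper bound, return any admissible trajectory that fits the record. The \emph{depth} of the system is
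\[
\tau^*=\sup\{\tau\ge0:\ \mathcal E(\tau,\delta)\to0\text{ as }\delta\to0\},\qquad \sup\emptyset=0 .
\]

\noindent$\mathcal P_2$\quad Given $\tau>0$, find the smallest number of probes that gives depth at least $\tau$.

\section{PRELIMINARIES AND TERMINOLOGY}\label{s:pre}

Throughout, $\zeta=t+\ii\theta$, $\HH=\{t>0\}$ and $z=-e^\zeta$. Functions of $z$ on $|z|>1$ are identified with $2\pi\ii$-periodic functions on $\HH$. We call a matrix function \emph{admissible} if it is holomorphic in $\HH$ and is bounded and continuous on $\overline\HH$. Ranks of such matrices are taken over the meromorphic functions. Positive constants $c,c_0,\ldots$ do not depend on $\delta$ or on the trajectory, and $c$ may change from line to line.

We use the following classical facts.
\begin{enumerate}
\item[(F1)] Suppose two holomorphic functions on opposite sides of a segment grow at most polynomially in the inverse distance to it. If their distributional boundary values agree, they continue each other~\cite[Sec.~3.1]{Hormander}.
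\item[(F2)] For a sequence of subharmonic functions that is locally uniformly bounded above, the upper semicontinuous regularization $[\limsup]^*$ is subharmonic or identically $-\infty$. A continuous upper bound on it holds for the sequence up to $o(1)$, uniformly on compact sets~\cite[Sec.~3.4]{Ransford}.
\item[(F3)] If $f$ is bounded and holomorphic in $\HH$, then $\log|f|$ is at most the Poisson integral of its boundary values~\cite[Ch.~II]{Garnett}.
\item[(F4)] A bounded measurable Hermitian matrix $W\ge I$ on the unit circle factors almost everywhere as $W=\Theta^*\Theta$, where $\Theta$ and $\Theta^{-1}$ are bounded and holomorphic in $|z|>1$~\cite{WM}.
\item[(F5)] Finitely many absolutely summable power series with no common zero in $|z|\le1$ generate the unit ideal in the algebra of such series~\cite[Ch.~11]{Rudin}.
\end{enumerate}

Put $S=z^{-1}D(z)$. Its diagonal entries continue from the strip $|\theta|<\pi$ to $\HH$ as
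\[
S_v(\zeta)=-e^{(\alpha_v-1)\zeta}(1+e^{-\zeta})^{\alpha_v}.
\]
Thus $S$ is holomorphic on $\mathcal U=\HH\cup\{|\theta|<\pi\}$. On $\HH$ it satisfies $S(\zeta+2\pi\ii)=\Omega S(\zeta)$, where $\Omega=\diag(e^{2\pi\ii\alpha_v})$. Let $N=n+p$ and
\[
\chi=\det(S-A),\qquad R=C\operatorname{adj}(S-A),\qquad T=R/\chi,\qquad \ell=z^{-a}\,[\,R,\ -\chi I_p\,].
\]
The integer $a$ is chosen large enough that the $p\times N$ matrix $\ell$ is admissible. Note that $\chi\not\equiv0$, because $z^n\chi=\det(D-zA)$ equals $1$ at $z=0$.

\begin{definition}
Let $\Lambda_m(\zeta)$ be the $mp\times N$ matrix obtained by stacking $\ell(\zeta+2\pi\ii j)$ for $0\le j<m$. Up to nonzero scalar factors, its blocks are
\[
[\,C(\Omega^jS-A)^{-1},\ -I_p\,].
\]
The \emph{monodromy index} $\nu$ is the least $m$ with $\rank\Lambda_m=N$, and $\nu=\infty$ if there is no such $m$.\fin
\end{definition}

Clearly $\nu\ge1+n/p$. The next lemma is a form of the Casoratian test for linear independence.

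\begin{lemma}\label{le:alg}
We have $\nu=\infty$ if and only if $\ell\Phi=0$ for some nonzero $\Phi\in\CC(z)^N$. If $\nu$ is finite, then $\nu\le n+1$.\fin
\end{lemma}

\begin{IEEEproof}
The shift $\sigma:\zeta\mapsto\zeta+2\pi\ii$ acts as an automorphism of the field $\CC(z,S_1,\ldots,S_n)$ and fixes $\CC(z)$. Over this field, let $Z_m=\ker\Lambda_m$. Then $\dim Z_1=n$ and $Z_{m+1}=Z_1\cap\sigma Z_m$. The spaces $Z_m$ therefore decrease strictly until they become constant. Their limit is $Z=Z_{n+1}$, and $\sigma Z=Z$. A rational vector in $Z_1$ is fixed by $\sigma$, so it lies in $Z$.

Conversely, suppose $Z\ne0$, and choose a nonzero element with entries in $\CC[z,S_1,\ldots,S_n]$. Group its monomials according to their eigenvalue under $\sigma$. Each group lies in $Z$, since $Z$ is invariant. The ratio of two monomials in one group is a product of integer powers of $z$ and $1-z$. Dividing a nonzero group by one of its monomials gives a rational vector in $Z$.
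\end{IEEEproof}

For a trajectory $x$ and every $k\in\mathbb Z$, put $u_k=\sum_jD_jx_{k+1-j}-Ax_k$. This is the input that would produce the history, and it vanishes for $k\ge0$. Define
\begin{equation}\label{eq:Phi}
\Phi=\sum_{k<0}\begin{bmatrix}u_k\\y_k\end{bmatrix}z^k\qquad(|z|>1).
\end{equation}

\begin{lemma}\label{le:cont}
Suppose the history is bounded by $1$. Then $Y=\ell\Phi$ extends holomorphically to $\mathcal U$, with a bound on each compact set that is independent of $x$. If $|y_k|\le\delta$ for $0\le k<K$, then $|Y|\le c(\delta+e^{tK})$ on each compact subset of $\{t<0,\ |\theta|<\pi\}$.\fin
\end{lemma}

\begin{IEEEproof}
Absolutely summable Laurent series with finitely many negative powers act associatively, by convolution, on sequences that are bounded on every left half-line. Since $u=(S-A)*x$, we obtain $R*u=\chi*y$. Split $y=y^-+y^+$ into its parts with $k<0$ and $k\ge0$. Then
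\begin{equation}\label{eq:g}
g:=\chi*y^+=R*u-\chi*y^- .
\end{equation}
The last expression gives $|g_k|\le c$ for all $k$. The middle one gives $g_k=0$ for $k<-n$ and, under the hypothesis on $y$, $|g_k|\le c\delta$ for $k<K-n$. For $t<0$ define $Y=z^{-a}\sum_kg_kz^k$. This function satisfies the stated estimate.

As $t\to0$, the series for $g$ and $\Phi$ converge to their Fourier series in the sense of distributions. Both $R$ and $\chi$ are analytic near the arc $|z|=1$, $z\neq1$. Testing~\eqref{eq:g} against a smooth function supported in this arc, and using Fubini's theorem, shows that the two boundary values of $Y$ agree. Since $|Y|\le c/|t|$ locally near the arc, (F1) gives the extension. Finally, $\log|Y|$ is subharmonic and $\log(1/|t|)$ is locally integrable. Averaging over discs gives the uniform bound.
\end{IEEEproof}

We also need a condition of Popov--Belevitch--Hautus type:
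\begin{equation}\label{eq:pbh}
\rank\begin{bmatrix}D(z)-zA\\ C\end{bmatrix}=n\qquad\text{at every point }|z|\le1 .
\end{equation}

\begin{lemma}\label{le:inv}
Under~\eqref{eq:pbh}, there are matrices $P_j$ with $\sum_j\|P_j\|<\infty$ such that every trajectory satisfies
\[
x_k=\sum_{j\ge0}P_j\begin{bmatrix}u_{k-j}\\y_{k-j}\end{bmatrix}\qquad(k\in\mathbb Z).
\]
\fin
\end{lemma}

\begin{IEEEproof}
By (F5), the maximal minors in~\eqref{eq:pbh} generate the unit ideal. Combining the corresponding adjugates gives an absolutely summable left inverse of the matrix in~\eqref{eq:pbh}. That matrix sends $x$ to the sequence $(u_{k-1},y_k)_k$.
\end{IEEEproof}

Finally, let $\omega_{\mathcal I}$ denote the harmonic measure in $\HH$ of $\{\ii\theta:\theta\in\mathcal I\}$, and let $\omega=\omega_{(-\pi,\pi)}$. For $m\ge2$ put
\[
h_m(\zeta)=\sum_{k\in\mathbb Z}\omega(\zeta+2\pi\ii mk).
\]
In the variable $e^{-\zeta/m}$, this is the harmonic measure of a single arc of the unit circle. Hence, as a function of $\theta$, it is even, $2\pi m$-periodic, and decreasing on $[0,\pi m]$. Moreover,
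\begin{equation}\label{eq:sum}
\sum_{j=0}^{m-1}h_m(\zeta+2\pi\ii j)=1 .
\end{equation}
The function $h_m$ vanishes on the boundary near $\ii\pi m$. Its normal derivative at that point is
\begin{equation}\label{eq:taum}
\tau_m:=\frac1\pi\int_{-\pi}^{\pi}\sum_{k\in\mathbb Z}\frac{d\theta}{(\theta+2\pi mk-\pi m)^2}
=\frac1\pi\int_{-\pi}^\pi\frac{d\theta}{4m^2\cos^2(\theta/2m)}=\frac{1}{\pi m}\tan\frac{\pi}{2m}.
\end{equation}
The sequence $\tau_m$ is strictly decreasing, with $\tau_2=1/(2\pi)$ and $\tau_m\sim1/(2m^2)$.

\section{Main Results}\label{s:main}

We first characterize history observability, then turn to $\mathcal P_1$, and finally to $\mathcal P_2$. Complex trajectories are allowed in constructions, because their real and imaginary parts are trajectories.

\begin{theorem}\label{th:test}
The following statements are equivalent:
\begin{enumerate}
\item[(i)] the system is history observable;
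\item[(ii)] $(y_k)_{k\ge0}$ determines $x_k$ for every $k\in\mathbb Z$;
\item[(iii)] condition~\eqref{eq:pbh} holds and $\rank\Lambda_{n+1}=n+p$, that is, $\nu<\infty$.\fin
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Assume (iii), and let $y_k=0$ for $k\ge0$. Lemma~\ref{le:cont}, with $\delta=0$ and $K=\infty$, gives $\ell\Phi=0$ on $\HH$. Since $\Phi$ is periodic, $\Lambda_\nu\Phi=0$, so $\Phi=0$. Lemma~\ref{le:inv} gives $x=0$. This proves (ii).

Suppose that (iii) fails. If the matrix in~\eqref{eq:pbh} has a kernel vector $\xi\ne0$ at $z_0$, then $z_0\ne0$, and $x_k=z_0^{-k}\xi$ is a nonzero trajectory with zero output. If instead $\nu=\infty$, Lemma~\ref{le:alg} gives a nonzero rational pair $(U,E)$ with $TU=E$. After multiplication by a scalar rational function, both are polynomials in $z^{-1}$ without constant term, and $U\ne0$. The Laurent coefficients of $(S-A)^{-1}U$ at $z=0$ form a nonzero trajectory with finitely supported history. Its output series is $E$, so $y_k=0$ for $k\ge0$. In both cases (ii) fails.

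Clearly (ii) implies (i). Assume (i), and let $y_k=0$ for $k\ge0$. For each $j\ge0$, the sequence $(x_{k+j})_k$ is a trajectory, so $x_j=0$. Now consider the same system with $C=I_n$. It satisfies~\eqref{eq:pbh}, and it has $\nu=2$ because
\[
(\Omega S-A)^{-1}-(S-A)^{-1}=(\Omega S-A)^{-1}(I-\Omega)S(S-A)^{-1}
\]
is invertible. The implication from (iii) to (ii) for that system gives $x=0$.
\end{IEEEproof}

Let $\mu$ be the Kalman observability index of $(A,C)$. This is the least $k$ for which $C,CA,\ldots,CA^{k-1}$ have trivial common kernel, and $\mu=\infty$ if there is no such $k$.

\begin{corollary}\label{co:arith}
(i) If every $q\alpha_v$ is an integer, for some integer $q\ge2$, then history observability requires $p\ge n/(q-1)$.

(ii) Suppose that all orders equal $\alpha$. Let $q$ be the reduced denominator of $\alpha$, with $q=\infty$ if $\alpha$ is irrational. The system is history observable if and only if $\mu<q$, and in that case $\nu=\mu+1$.\fin
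\end{corollary}

\begin{IEEEproof}
If $\Omega^q=I$, the blocks of $\Lambda_m$ repeat with period $q$. A finite $\nu$ thus satisfies $1+n/p\le\nu\le q$, which proves (i).

For (ii), write $S=sI$ and $s_j=e^{2\pi\ii j\alpha}s$. For $2\le m\le q$, the functions $s_0,\ldots,s_{m-1}$ are distinct. For $1\le j<m$, with $k$ ranging over $0,\ldots,m-1$,
\[
C(s_j-A)^{-1}-C(s_0-A)^{-1}=(s_0-s_j)\,C\prod_{k\ne0,j}(s_k-A)\prod_{k}(s_k-A)^{-1}.
\]
The polynomials $\prod_{k\ne0,j}(s_k-X)$ form a basis of the polynomials of degree at most $m-2$. Hence $\rank\Lambda_m$ equals $p$ plus the rank of the Kalman matrix with $m-1$ blocks. Also, a kernel vector in~\eqref{eq:pbh} is an eigenvector of $A$ in $\ker C$, so $\mu<\infty$ implies~\eqref{eq:pbh}. Apply Theorem~\ref{th:test}.
\end{IEEEproof}

For a common rational order, $\mathcal P_1$ is therefore the transpose of dedicated input selection with controllability index at most $q-1$. By the classification in~\cite{HCZ}, it is solvable in polynomial time for $q\le3$ and is NP-hard for every fixed $q\ge4$.

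The arithmetic obstruction disappears under the following condition. We call the orders \emph{nonresonant} if their sum along a directed walk with at most $n^2$ vertices, counted with repetition, is never an integer. This holds for almost all order vectors and for every common irrational order.

As in Lin's theory~\cite{Lin}, a \emph{cactus} consists of a directed path ending at a probed vertex and a sequence of cycles, all vertex-disjoint. Each cycle has an edge to the path or to an earlier cycle.

\begin{lemma}\label{le:cactus}
Let the orders be nonresonant. Suppose the vertices are partitioned into cacti, one for each dedicated probe, with at most $r$ vertices in each. Then, for almost every $A$ in the pattern, \eqref{eq:pbh} holds and $\nu\le r+1$.\fin
\end{lemma}

\begin{IEEEproof}
\emph{The index.} At a fixed $\zeta$, a minor of $\Lambda_{r+1}$ is a polynomial in $A$, so one suitable $A$ is enough. Set all weights outside the cacti to zero. The system decouples, and we may treat a single cactus. By Lemma~\ref{le:alg}, it suffices to make $1$ and the entries $T_v$ of $T$ linearly independent over $\CC(z)$.

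Give the path $v_k\to\cdots\to v_1$ unit weights. Then $T_{v_j}=(S_{v_1}\cdots S_{v_j})^{-1}$. By nonresonance, these functions and $1$ have distinct eigenvalues under $\sigma$, so they are independent.

Let $f_1,\ldots,f_d$ be the independent functions obtained so far. Add a cycle $w_k\to\cdots\to w_1\to w_k$, attached by an edge $w_1\to v$. Give the edge $w_1\to w_k$ weight $b$, and the other new edges weight $1$. The earlier entries of $T$ are unchanged, and
\[
T_{w_j}=\frac{T_v\rho_j}{1-b\rho_k},\qquad \rho_j=(S_{w_1}\cdots S_{w_j})^{-1}.
\]
Suppose that the enlarged family is dependent for every real $b$. After multiplication by $1-b\rho_k$, only $d$ of its members depend on $b$, and they do so affinely. Cramer's rule gives a nontrivial identity
\[
(1-b\rho_k)\sum_{e=1}^d\beta_e(b)f_e=T_v\sum_{j=1}^k\gamma_j(b)\rho_j ,
\]
with $\beta_e,\gamma_j\in\CC(z)[b]$ of degree at most $d$. Substituting $b=1/\rho_k$ gives $\sum_j\gamma_j(1/\rho_k)\rho_j=0$.

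Consider the functions $\rho_j\rho_k^{-e}$ with $1\le j\le k$ and $0\le e\le d$. The ratio of two of them, in a suitable order, is the product of the $S_w$ along a nonempty walk around the cycle. This walk has fewer than $k(d+1)\le k(n-k+2)\le n^2$ vertices. The functions thus have distinct eigenvalues and are independent. It follows that all $\gamma_j$ vanish, and then that all $\beta_e$ vanish, a contradiction. Some real $b$ therefore preserves independence, and we continue with the next cycle.

\emph{Condition~\eqref{eq:pbh}.} It always holds at $z=0$. It holds generically at $z=1$, since the paths, cycles and probes match the columns of $[A^\intercal,C^\intercal]^\intercal$ to distinct rows. Let $\mathcal Z$ be the closed unit disc without $0$ and $1$.

We claim that, for almost every $A$, each principal submatrix of $S(z)-A$ has nullity at most one at all $z\in\mathcal Z$. The exceptional sets below are countable unions of compact sets, so Fubini's theorem applies. Row scaling preserves the pattern. It is thus enough to fix $A$ and prove the claim for $M=\diag(\kappa)S-A$, for almost every $\kappa\in(0,\infty)^n$.

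Each principal minor $\det M_X$ has countably many zeros in $\mathcal Z$, because $z^{|X|}\det M_X$ is holomorphic off $[1,\infty)$ and nonzero at $0$. Use induction on $|X|$, the case $|X|=1$ being trivial, and pick $w\in X$. Nullity at least two forces $\det M_{X\setminus w}(z)=0$. This confines $z$ to a countable set that does not depend on $\kappa_w$. At each such $z$, the induction hypothesis gives a nonzero minor of $M_{X\setminus w}$ of order $|X|-2$. Bordering it by row and column $w$ gives a nonconstant affine function of $\kappa_w$. Only countably many $\kappa_w$ are thus exceptional, and the claim follows.

Now let $\xi\neq0$ be a kernel vector in~\eqref{eq:pbh} at some $z\in\mathcal Z$, and let $X$ be its support. The set $X$ contains no probe, so some edge leads from $X$ to a vertex $v\notin X$. For almost every block $A_{XX}$, the claim leaves countably many candidates $(z,\xi)$, up to scaling. Each imposes the nontrivial equation $\sum_{w\in X}A_{vw}\xi_w=0$ on row $v$. These equations describe a null set.
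\end{IEEEproof}

\begin{theorem}\label{th:graph}
Let the orders be nonresonant. Dedicated probes at $\mathcal J$ make the system history observable for almost every $A$ in the pattern if and only if
\begin{enumerate}
\item[(i)] every vertex has a directed path to $\mathcal J$, and
\item[(ii)] $[A^\intercal,C^\intercal]$ has generic rank $n$.
\end{enumerate}
If either condition fails, no $A$ in the pattern is history observable. For nonresonant orders, $\mathcal P_1$ is solvable in polynomial time.\fin
\end{theorem}

\begin{IEEEproof}
If (i) fails, $T$ has a zero column and $\nu=\infty$. If (ii) fails, so does~\eqref{eq:pbh} at $z=1$.

Conversely, (ii) assigns distinct successors to the vertices, where each successor is an out-neighbor or the vertex's own probe. We may reassign every probed vertex to its own probe. The vertices then split into cycles and $|\mathcal J|$ paths ending in $\mathcal J$. By (i), the cycles can be attached one after another to form cacti. Lemma~\ref{le:cactus} and Theorem~\ref{th:test} apply. A smallest set satisfying (i) and (ii) is computed in polynomial time by the algorithm of~\cite{PKA}.
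\end{IEEEproof}

Thus, for nonresonant orders and without noise, the entire past costs no more probes than the state of a memoryless network. Noise changes this conclusion. The next two lemmas hold for any admissible $p\times N$ matrix $\ell$, with $\Lambda_m$ defined as before. The first shows that smallness spreads at least as it would on an $m$-sheeted surface, even if $\ell$ has infinitely many branches.

\begin{lemma}\label{le:prop}
Suppose $m\ge2$ and $\rank\Lambda_m=N$. Along a sequence $\delta\to0$, let $\Phi_\delta:\HH\to\CC^N$ be holomorphic, $2\pi\ii$-periodic and locally uniformly bounded. Assume that
\[
\phi:=\big[\limsup L^{-1}\log|\ell\Phi_\delta|\big]^*\le-\omega .
\]
Then $\phi\le-h_m$ for $|\theta|\le\pi(m+1)$. Moreover, for each $t>0$,
\[
\max_\theta|\Phi_\delta(t+\ii\theta)|\le\delta^{\,h_m(t+\ii\pi m)-o(1)} .
\]
\fin
\end{lemma}

\begin{IEEEproof}
The function $\widetilde\phi=[\limsup L^{-1}\log|\Phi_\delta|]^*$ is periodic. For any $m$ consecutive translates $\zeta_1,\ldots,\zeta_m$ of $\zeta$ by multiples of $2\pi\ii$, we have
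\begin{equation}\label{eq:window}
\phi(\zeta)\le\widetilde\phi(\zeta)\le\max_j\phi(\zeta_j).
\end{equation}
The first inequality holds because $\ell$ is bounded. The second follows from Cramer's rule away from the discrete zeros of a maximal minor of $\Lambda_m$. It extends to those zeros because both sides are subharmonic. We may assume $\phi\not\equiv-\infty$.

Let $f=\phi+h_m$, which is subharmonic and at most $1$, and let $\Sigma=\{t>0,\ |\theta|\le\pi m\}$. On $\Sigma$ we have $f\le h_m-\omega$, and the right side tends to zero uniformly as $t\to0$.

Suppose that $\pi m\le|\theta|\le\pi(m+1)$. Among all translates of $\zeta$, the point $\zeta$ has imaginary part nearest to $\pi m+2\pi m\mathbb Z$, so it minimizes $h_m$. Choosing $\zeta_1,\ldots,\zeta_m$ in $\Sigma$, we obtain from~\eqref{eq:window}
\begin{equation}\label{eq:fold}
f(\zeta)\le\max_jf(\zeta_j).
\end{equation}
If $f$ were positive somewhere in $\Sigma$, then for small $\varepsilon>0$ the function $f-\varepsilon t$ would attain a positive maximum on $\Sigma$. By~\eqref{eq:fold}, this would be an interior maximum in the wider half-strip $|\theta|<\pi(m+1)$. Then $f-\varepsilon t$ would be a positive constant, which is impossible for large $t$.

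Hence $f\le0$ on $\Sigma$, and by~\eqref{eq:fold} also for $|\theta|\le\pi(m+1)$. Now~\eqref{eq:window} gives $\widetilde\phi(t+\ii\theta)\le-h_m(t+\ii\pi m)$ for all $\theta$, and (F2) completes the proof.
\end{IEEEproof}

The second lemma constructs signals that the probes cannot see. We write $\|\cdot\|_2$ for the $L^2(d\theta/2\pi)$ norm on $\zeta=\ii\theta$, $|\theta|<\pi$.

\begin{lemma}\label{le:hide}
Let $\psi\not\equiv0$ be an admissible $2\pi\ii$-periodic scalar function. Suppose that one of the following holds:
\begin{enumerate}
\item[(a)] $\tau>2p/\big(\pi^2r(N-rp)\big)$ for an integer $1\le r<N/p$;
\item[(b)] $N=mp$ with $m\ge2$, $\det\Lambda_m\not\equiv0$, and $\tau>\tau_m$.
\end{enumerate}
Then, for all small $\delta$, there is $F=\sum_{k\ge0}F_kz^{-k}$ with $\|F\|_2\le1$ and $\|\ell F\|_2\le\delta$, such that the coefficient of $z^{-\lfloor\tau L\rfloor}$ in $\psi F$ has norm at least $c$.\fin
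\end{lemma}

\begin{IEEEproof}
\emph{Step 1: factorization.} By (F4), write
\[
I+\delta^{-2}\ell(\ii\theta)^*\ell(\ii\theta)=\Theta^*\Theta\quad(|\theta|<\pi),\qquad \Psi=\Theta^{-1}.
\]
On this boundary interval, $\|\Psi\|\le1$ and $\|\ell\Psi\|\le\delta$. At most $p$ singular values of $\Theta$ differ from $1$ there, and they lie in $[1,c/\delta]$. By (F3) and the periodicity of $\Theta$, throughout $\HH$,
\begin{equation}\label{eq:Psi}
\|\Psi\|\le1,\qquad\|\ell\Psi\|\le c\,\delta^{\omega},\qquad|\det\Theta|\le c\,\delta^{-p}.
\end{equation}

\emph{Step 2: slowly growing directions of $\Theta$.} In case (b), set $r=m-1$. In both cases let $d=N-rp$. Choose an $N\times d$ matrix $B$ of rank $d$ with $\Lambda_rB=0$. By clearing denominators, we take its entries to be polynomials in those of $\Lambda_r$. Thus $B$ is admissible and independent of $\delta$. Put
\[
V=\frac1{2d}\log\det(B^*\Theta^*\Theta B).
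\]
By the Cauchy--Binet formula, $dV$ is the logarithm of the norm of a bounded holomorphic vector.

Let $\mathcal I=(-\pi(2r-1),\pi)$, whose midpoint is $\theta_0=-\pi(r-1)$. For almost every $\theta\in\mathcal I$, some $\theta+2\pi j$ with $0\le j<r$ lies in $(-\pi,\pi)$. Since $\ell(\ii\theta+2\pi\ii j)B(\ii\theta)=0$, we have $B^*\Theta^*\Theta B=B^*B$ at $\ii\theta$. On the rest of the boundary, the singular values of $\Theta$ give $V\le c+pL/d$. By (F3),
\begin{equation}\label{eq:V}
V\le c_0+\frac pd\,L\,(1-\omega_{\mathcal I}).
\end{equation}
We claim that, for some $\tau'<\tau$ and all small $\delta$,
\begin{equation}\label{eq:slow}
V\le c_0+\tau'Lt\qquad\text{in a fixed neighborhood of $\ii\theta_0$ in $\HH$.}
\end{equation}
In case (a), this follows from~\eqref{eq:V}. Indeed, $1-\omega_{\mathcal I}$ vanishes on $\ii\mathcal I$ and has normal derivative $2/(\pi^2r)$ at $\ii\theta_0$.

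In case (b), we have $d=p$. Work in the half-disc $Q=\HH\cap\{|\zeta-\ii\theta_0|\le1\}$, and put $\zeta_j=\zeta+2\pi\ii j$ for $0\le j<m$. These points lie in $|\theta|\le\pi(m+1)$. By~\eqref{eq:Psi}, Lemma~\ref{le:prop} applies to each column of $\Psi$, along any sequence $\delta\to0$. It gives
\[
\|\ell(\zeta_j)\Psi(\zeta)\|\le\delta^{\,h_m(\zeta_j)-o(1)}.
\]
Let $H(\zeta)=h_m(\zeta_{m-1})$. This harmonic function vanishes on the diameter of $Q$. Since $\theta_0+2\pi(m-1)=\pi m$, its normal derivative at $\ii\theta_0$ is $\tau_m$.

Where $\det\Lambda_m\ne0$, we have $\Theta B=(\Lambda_m\Psi)^{-1}\Lambda_mB$, and only the last block of $\Lambda_mB$ is nonzero. Consider a cofactor of $\Lambda_m\Psi$ that omits a row of the last block. By Hadamard's inequality and~\eqref{eq:sum}, its modulus is at most $\delta^{\,p-H-o(1)}$. By~\eqref{eq:Psi}, $|\det(\Lambda_m\Psi)|\ge c\,|\det\Lambda_m|\,\delta^p$. Therefore, at each such point,
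\[
V\le\log\|\Theta B\|\le L\,(H+o(1)).
\]
By~\eqref{eq:V}, the subharmonic function $(V-c_0)/L-H$ is at most $1$ and has nonpositive upper limits on the diameter of $Q$. We have just shown that its positive part tends to zero almost everywhere on the semicircle. Seen from $|\zeta-\ii\theta_0|\le1/2$, harmonic measure on that semicircle has density at most $ct$. Dominated convergence now gives
\[
V\le c_0+L\big(H+o(1)\,t\big)
\]
uniformly on the smaller half-disc. This proves~\eqref{eq:slow} for any $\tau'\in(\tau_m,\tau)$.

\emph{Step 3: a large early coefficient.} The product of $\psi$ and a nonzero maximal minor of $B$ cannot vanish on a boundary interval. Hence $|\psi|$ and $\det(B^*B)$ are bounded away from zero on some rectangle $\{0<t<t_0,\ \theta\in\mathcal I'\}$ on which~\eqref{eq:slow} holds. Since
\[
\det(B^*\Theta^*\Theta B)\ge\|\Psi\|^{-2d}\det(B^*B),
\]
we obtain $\|\psi\Psi\|\ge c\,e^{-\tau'Lt}$ on this rectangle. Write $\psi\Psi=\sum_{k\ge0}\Gamma_kz^{-k}$. Parseval's identity, in the Frobenius norm, gives
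\[
\sum_k\|\Gamma_k\|^2e^{-2kt}\ge c_1e^{-2\tau'Lt}\quad(0<t<t_0),\qquad\sum_k\|\Gamma_k\|^2\le c_2 .
\]
Take $t=\lambda/L$ for a large constant $\lambda$, and let $k_0=\lfloor\tau L\rfloor$. Then
\[
\sum_{k\le k_0}\|\Gamma_k\|^2\ge c_1e^{-2\tau'\lambda}-c_2e^{-2\tau\lambda}>0 .
\]
So some coordinate vector $\mathbf e$ satisfies $\sum_{k\le k_0}|\Gamma_k^*\mathbf e|^2\ge c$. Let $\varphi$ be $\sum_{j=0}^{k_0}\Gamma_{k_0-j}^*\mathbf e\,z^{-j}$ divided by its $L^2$ norm, and set $F=\Psi\varphi$. The two norm bounds follow from Step 1. The $\mathbf e$-component of the coefficient of $z^{-k_0}$ in $\psi F$ equals $(\sum_{k\le k_0}|\Gamma_k^*\mathbf e|^2)^{1/2}$.
\end{IEEEproof}

We can now state the main theorem. Recall that $\tau_m=\frac1{\pi m}\tan\frac\pi{2m}$ and that $K/L\to\infty$.

\begin{theorem}\label{th:depth}
The depth satisfies the following.
\begin{enumerate}
\item[(i)] If the system is history observable, then $\tau^*\ge\tau_\nu$.
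\item[(ii)] If $m\ge2$ and $\Lambda_m$ has full row rank, then $\tau^*\le\tau_m$.
\item[(iii)] For every system, $\tau^*\le\dfrac{8p^2}{\pi^2n(n+2p)}$.
\item[(iv)] If the system is history observable and all orders are equal, then $\tau^*=\tau_{\mu+1}$.
\end{enumerate}
In particular, a history observable system with $\nu p=n+p$ has $\tau^*=\tau_\nu$, and every history observable system with one probe has $\tau^*=\tau_{n+1}$. Whenever $\tau$ exceeds an applicable upper bound in (ii)--(iv), we have $\liminf_{\delta\to0}\mathcal E(\tau,\delta)>0$.\fin
\end{theorem}

\begin{IEEEproof}
\emph{Recovery.} Take any sequence $\delta\to0$ and any trajectories admitted in the definition of $\mathcal E$. Let $\Phi_\delta$ be given by~\eqref{eq:Phi}. These functions are locally uniformly bounded. Let $Y_\delta$ be the extension of $\ell\Phi_\delta$ to $\mathcal U$, and put $\phi=[\limsup L^{-1}\log|Y_\delta|]^*$.

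By Lemma~\ref{le:cont} and $K/L\to\infty$, we have $\phi\le0$ on $\mathcal U$ and $\phi\le-1$ for $t<0$. At a point $\ii\theta$ with $|\theta|<\pi$, averaging over small discs and upper semicontinuity give $\phi(\ii\theta)\le-\frac12+\frac12\phi(\ii\theta)$. Hence $\phi(\ii\theta)\le-1$, and the maximum principle gives $\phi\le-\omega$ on $\HH$.

Let $\tau<\tau'<\tau_\nu$. By~\eqref{eq:taum}, some $t>0$ satisfies $h_\nu(t+\ii\pi\nu)>\tau't$. Lemma~\ref{le:prop} and Cauchy's estimate give
\[
\max_{1\le k\le\tau'L}|(u_{-k},y_{-k})|\le\delta^{\,h_\nu(t+\ii\pi\nu)-\tau't-o(1)}\longrightarrow0 .
\]
Also $u_0=0$ and $|y_0|\le\delta$. By Lemma~\ref{le:inv},
\[
\max_{0\le k\le\tau L}|x_{-k}|\le o(1)+c\sum_{j>(\tau'-\tau)L}\|P_j\|\longrightarrow0 .
\]
This proves (i).

\emph{From a hidden signal to a hidden history.} Put $\psi(z)=\det(D(1/z)-A/z)$. On the unit circle $|\psi|=|\chi|$, and this is nonzero almost everywhere. Suppose that $F$ satisfies the conclusion of Lemma~\ref{le:hide} for our matrix $\ell$ and some $\tau$. Write $z^{-1}\psi F=(U,E)$, with $n$ and $p$ components respectively. On the circle, define $\hat x=(S-A)^{-1}U$. Since $|\psi|=|\chi|$,
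\[
\|\hat x\|_2\le c,\qquad\|C\hat x-E\|_2=\|\ell F\|_2\le\delta .
\]
Only negative powers of $z$ occur in $U$ and $E$. The Fourier coefficients $x_k$ of $\hat x$ therefore form a bounded trajectory, with $|y_k|\le\delta$ for all $k\ge0$.

For $k_0=\lfloor\tau L\rfloor$, we also have $|(u_{-k_0-1},y_{-k_0-1})|\ge c-\delta$. The $D_j$ are summable and $x$ is uniformly bounded, so $|x_{-k}|\ge c$ for some $k$ with $k_0\le k\le k_0+O(1)$. Take the real or imaginary part and divide by a fixed constant. This shows that $\liminf\mathcal E(\tau'',\delta)>0$ for every $\tau''>\tau$.

It remains to supply $F$ in each case.

For (ii), select $mp$ columns of $\ell$ on which $\Lambda_m$ has a nonzero determinant. Apply Lemma~\ref{le:hide}(b) to them, and set the other components of $F$ to zero.

For (iii), apply Lemma~\ref{le:hide}(a) with $r$ an integer nearest to $N/(2p)$. Then $1\le r<N/p$, and
\[
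r\Big(\frac Np-r\Big)\ge\frac{(N/p)^2-1}4=\frac{n(n+2p)}{4p^2}.
\]

For (iv), the lower bound follows from (i) and Corollary~\ref{co:arith}. Choose $\xi\ne0$ with $CA^j\xi=0$ for $j<\mu-1$. Then $CA^{\mu-1}\xi\ne0$. Let $G$ be the constant $N\times(\mu+1)$ matrix whose columns are $(A^j\xi,0)$ for $0\le j<\mu$, followed by $(A^\mu\xi,-CA^{\mu-1}\xi)$. With $S=sI$, the identity $TA=sT-C$ gives
\[
[\,T,\ -I_p\,]\,G=T\xi\,(1,s,\ldots,s^\mu).
\]
Since $T\xi\not\equiv0$, the matrix $G$ is injective. The row $\ell'=z^{-a'}(1,s,\ldots,s^\mu)$ is admissible for a large integer $a'$. Its first $\mu+1$ translates form a nonsingular Vandermonde matrix, up to the factor $z^{-a'}$, because $\mu<q$. For each $\tau>\tau_{\mu+1}$, Lemma~\ref{le:hide}(b) gives a signal $F'$ for $\ell'$. On the circle, $|\ell GF'|=|R\xi|\,|\ell'F'|$. A fixed multiple of $GF'$ is the required $F$.

Finally, if $\nu p=N$, then $\Lambda_\nu$ is square and nonsingular, so the bounds in (i) and (ii) coincide. For $p=1$, Lemma~\ref{le:alg} and $\nu\ge1+n/p$ give $\nu=n+1$.
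\end{IEEEproof}

For $\mathcal P_2$ we obtain the following.

\begin{corollary}\label{co:sqrt}
Let $0<\tau\le1/(2\pi)$, and let $m\ge2$ be the largest integer with $\tau_m\ge\tau$.
\begin{enumerate}
\item[(i)] Every system of depth at least $\tau$ has $p\ge\pi n\sqrt{\tau/8}$, whether or not its probes are dedicated.
\item[(ii)] If the orders are nonresonant and the digraph has a directed Hamiltonian path, then $\lceil n/(m-1)\rceil$ dedicated probes give depth at least $\tau$ for almost every $A$ in the pattern.
\item[(iii)] If all orders are equal, depth at least $\tau$ requires $p\ge\lceil n/(m-1)\rceil$. In this case the number in (ii) is the exact minimum.
\end{enumerate}
As $\tau\to0$ with $n\sqrt\tau\to\infty$, the number in (ii) is $(1+o(1))\,n\sqrt{2\tau}$. This is $4/\pi+o(1)$ times the bound in (i).\fin
\end{corollary}

\begin{IEEEproof}
Part (i) follows from Theorem~\ref{th:depth}(iii). For (ii), cut the Hamiltonian path into $\lceil n/(m-1)\rceil$ paths with at most $m-1$ vertices each, and probe their last vertices. By Lemma~\ref{le:cactus}, the system is generically history observable with $\nu\le m$. Apply Theorem~\ref{th:depth}(i).

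For (iii), positive depth implies history observability. Theorem~\ref{th:depth}(iv) then gives $\mu\le m-1$, while $p\mu\ge n$. The last statement follows from $\tau_m\sim1/(2m^2)$.
\end{IEEEproof}

\section{AN ILLUSTRATIVE EXAMPLE}\label{s:ex}

Consider two nodes with a common order $\alpha$, and let
\[
A=\begin{bmatrix}0&1\\0&0\end{bmatrix},\qquad C=\begin{bmatrix}1&0\end{bmatrix}.
\]
If the network starts from rest, two samples determine $x_0$ for every $\alpha$. Now take $\alpha=1/2$. Let $x^1_k$ equal $1$ at $k=-1$ and $0$ elsewhere, and let $x^2_k$ be the coefficient of $z^{k+2}$ in $(1-z)^{1/2}$. This is a trajectory, because the square of $(1-z)^{1/2}$ is $1-z$. The probe reads zero forever, although $x^2_0=-1/8$ and the second node never becomes zero.

If $2\alpha$ is not an integer, Corollary~\ref{co:arith} shows that the same probe determines the entire past of both nodes. The depth is then $\tau_3=1/(3\sqrt3\,\pi)$.

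For a sense of scale, take $n=64$, the size of the EEG model in~\cite{PBP}, for which two probes were reported to suffice from rest. With an unknown past and any non-integer orders, two probes give depth at most $1/(136\pi^2)<0.00075$, whatever the weights. Suppose further that the orders are nonresonant and that there is a Hamiltonian path. If $p$ divides $64$, cutting this path into $p$ equal pieces gives generic depth exactly $\tau_{1+64/p}$:
\begin{center}
\begin{tabular}{c|ccccccc}
$p$&64&32&16&8&4&2&1\\\hline
$\tau^*$&0.159&0.0613&0.0207&0.00624&0.00174&0.00046&0.00012
\end{tabular}
\end{center}
Each of these placements determines the whole past without noise. With noise, halving a small number of probes divides the depth by about four.

\section{CONCLUSIONS AND FURTHER RESEARCH}\label{s:con}

For fractional-order networks with a bounded unknown past, one index governs both exact and noisy recovery. Its finiteness, together with~\eqref{eq:pbh}, decides observability. Its value gives the exact depth of an observable network when there is one probe, when the orders are equal, or when $\nu p=n+p$.

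Three questions remain. First, for unequal orders with $\nu p>n+p$ we have only bounds on the depth, which leaves the factor $4/\pi$ in Corollary~\ref{co:sqrt}. Second, for unequal resonant orders, Theorem~\ref{th:test} applies but we have no graph characterization. Third, the depth describes a fixed network as $\delta\to0$. Use at a given noise level calls for estimates that track the dependence on the weights and on the distance of the orders from resonance.

\end{document}
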